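\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\mathrel{\perp\mkern-10mu\perp}}

\title{Minimax optimal sufficient dimension reduction for classification using partial optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sufficient dimension reduction for classification looks for an $r$-dimensional projection of $p$ predictors that retains the class information. The principal optimal transport direction method was reported to recover this subspace at the rate $n^{-1/p}$ from error-free labels. We show that it can target the wrong subspace, and that partial optimal transport identifies the right one for every predictor density. We then determine the minimax rate for error-free labels. If the class boundary has bounded perimeter and the unknown predictor density is locally bounded above and below, the rate is $n^{-2/(r+1)}$. It is attained by transporting a single observation. If the density also has H\"older smoothness $\alpha$, the rate is
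\[
n^{-\min\left\{\frac{2+2\alpha}{r+1+2\alpha},\ \frac{r+1}{2r}\right\}}.
\]
The upper and lower bounds match, without logarithmic factors, for all $1\le r<p$ and $\alpha\ge0$. The rate is never slower than $n^{-2/p}$, and it is faster than $n^{-1/2}$ exactly when $r<3+2\alpha$. The estimator does not need to know $r$.
\end{abstract}

\section{Introduction}
Let $X\in\RR^p$ be a predictor and $Y\in\{0,1\}$ a class label. Sufficient dimension reduction (SDR) \cite{li91} asks for a matrix $B$ with few columns such that
\begin{equation}\label{sdr}
Y\indep X\mid B^TX .
\end{equation}
The smallest column space of such a matrix, when there is one, is the central subspace $\cS_{Y|X}$. Write $\eta(x)=\Pr(Y=1\mid X=x)$ and $Y^*=\one\{\eta(X)\ge1/2\}$. The labels are called error-free if $Y=Y^*$.

Meng, Yu, Zhang, Ma and Zhong \cite{meng} introduced the principal optimal transport direction (POTD). It is based on the optimal transport map $\phi^*$ from the law $\mu$ of $X\mid Y^*=1$ to the law of $X\mid Y^*=0$, through the matrix
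\[
\Sigma=\int(x-\phi^*(x))(x-\phi^*(x))^T\,d\mu(x).
\]
Their Theorem~1 states that if $\cS_{Y^*|X}$ exists with dimension $r$ and $\Sigma$ has a gap after its $r$th eigenvalue, then the leading $r$ eigenvectors span $\cS_{Y^*|X}$. Their Theorem~2 gives the rate $n^{-1/p}$ for estimating these eigenvectors from a sample labelled by $Y^*$.

A simple example shows that the first statement needs repair. Put $v=e_1+e_2/2$ and take two equally likely classes:
\begin{enumerate}
\item[I)] given $Y=1$, $X$ is uniform on $[0,1]^p$;
\item[II)] given $Y=0$, $X$ is uniform on $[0,1]^p+v$.
\end{enumerate}
Here $Y=Y^*=\one\{X_1<1\}$. The cubes share an open piece of the hyperplane $x_1=1$, so every subspace satisfying \eqref{sdr} contains $e_1$. Thus $\cS_{Y^*|X}=\mathrm{span}(e_1)$. But $\phi^*(x)=x+v$, so $\Sigma=vv^T$ has an eigengap and POTD returns $\mathrm{span}(v)$. Standardizing $X$ gives the same answer, because $v$ is an eigenvector of $\mathrm{Cov}(X)=I/12+vv^T/4$. The proof in \cite{meng} uses independence between $Y^*$ and the discarded coordinates, which does not follow from \eqref{sdr}.

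\textbf{Our contributions.}
We transport only part of the mass, and we do so after projecting. This gives three results.
\begin{enumerate}
\item Partial transport identifies $\cS_{Y^*|X}$ for an arbitrary predictor density, even from noisy labels (Theorem~\ref{t1}). No eigengap, moment or independence condition is needed.
\item For error-free labels, under the local conditions of Section~4, we estimate $r$ consistently and estimate the central subspace at the rate displayed in the abstract (Theorem~\ref{t2}). The exponent is free of $p$ and is at least twice the exponent $1/p$. For a smooth density the rate is $n^{-1/2-1/(2r)}$, which beats root-$n$ in every structure dimension.
\item No estimator has a better rate, for any $r$ and any smoothness of the density (Theorem~\ref{t3}).
\end{enumerate}
The first result is elementary. The last two are the main content of the paper.

\section{Preliminaries}
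\textbf{Sufficient dimension reduction.}
The benchmark rate in SDR is $n^{-1/2}$. It is reached under linearity or ellipticity conditions on $X$ \cite{li91,contour}, under smoothness of the link together with a small $r$ or further smooth nuisance functions \cite{djs,mazhu}, and for a differentiable link with a known design \cite{yuan}. With error-free labels the link is discontinuous, and its jumps carry more information than these methods use. This is classical for a half-space, where the rate is $1/n$; see, e.g., \cite{long}. We know of no earlier minimax rate for the central subspace with a nonparametric class boundary and an unknown design.

The space $\cS_{Y^*|X}$ is the central discriminant subspace of Cook and Yin \cite{cookyin}. Zhang, Mai and Zou \cite{mases} identify subspaces by maximizing a distance between the projected classes, and Theorem~\ref{t1} is a transport version of that principle. Surface area was used as a complexity measure for classifiers in \cite{kos}. That line of work, like recent work on robust learning of multi-index models \cite{dkm}, is concerned with prediction and computation. The exponent $(r+1)/(2r)$, which we find for smooth densities, is familiar from the estimation of integral functionals of a Lipschitz boundary \cite{kt,gayraud,rs}.

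\textbf{Optimal transport methods.}
Let $\mu_y=\Pr(X\in\cdot\,,Y=y)$. A partial coupling of mass $m$ is a measure $\gamma$ on $\RR^p\times\RR^p$ of total mass $m$ whose marginals are dominated by $\mu_1$ and $\mu_0$ \cite{cm,figalli}. For an orthogonal projection $P$, define
\begin{equation}\label{partial}
T_m(P)=\inf_\gamma\int|P(x-x')|^2\,d\gamma(x,x'),
\end{equation}
where $\gamma$ ranges over these couplings. Maximizing a full transport cost over projections is due to Paty and Cuturi \cite{pc} and Niles-Weed and Rigollet \cite{nwr}; see also Wasserstein discriminant analysis \cite{wda}. Zeng and Bura \cite{zb} recently proved consistency of an SDR method that transports the response instead of the predictor.

We write $\cG_q$ for the set of orthogonal projections of rank $q$, and $P_0$ for the projection onto $\cS_{Y^*|X}$. The loss is the one used in \cite{meng},
\[
d(P)=\|P_0(I-P)\|_F .
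\]
It equals $\|P-P_0\|_F/\sqrt2$ on $\cG_r$ and is at least $1$ on $\cG_q$ for $q<r$. The open centered balls of radius $s$ in $\RR^p$ and $\RR^r$ are $\BB_s$ and $\BB^r_s$.

\section{Motivation and Methodology}
In the example, the full transport map is determined by the position of the two cubes, whereas the central subspace is determined by the face along which they touch. A projection that loses a relevant direction makes the classes overlap near that face, and the overlapping mass can be moved for free. We therefore look for the projection that makes moving a small mass as expensive as possible.

Let $(X_i,Y_i)_{i=1}^n$ be an i.i.d.\ sample with error-free labels. We use the observations in a fixed ball, which after translation and scaling is $\BB_2$. Give each of them mass $1/n$ and take $m=1/n$. The empirical version of \eqref{partial} is then $\Gamma_n(P)^2/n$, where
\[
\Gamma_n(P)=\min\{|P(X_i-X_j)|:\ X_i,X_j\in\BB_2,\ Y_i\ne Y_j\},\qquad \min\emptyset=\infty .
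\]
Our first estimator maximizes $\Gamma_n$. It is a maximum margin rule that does not require linear separability.

When the density has smoothness $\alpha>0$, it pays to average over many close pairs. At the correct projection, two points with the same image have the same conditional distribution in the remaining coordinates. The mean displacement between close points of opposite classes should therefore nearly vanish. We measure it with three fixed ingredients:
\begin{itemize}
\item the feature map $\Phi(x)=e^{\mathrm i\langle\cdot,x\rangle}\in L^2(N(0,I_p))$, for which $\langle\Phi(x),\Phi(x')\rangle=e^{-|x-x'|^2/2}$;
\item a smooth radial function $\zeta$ on $\RR^p$ that is positive on $\BB_1$ and zero elsewhere;
\item a smooth, radial, compactly supported kernel $K$ on $\RR^r$ with integral one and vanishing moments of orders $1,\dots,r$. A linear combination of dilates of a radial bump will do.
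\end{itemize}
Put $K_h=h^{-r}K(\cdot/h)$. For $P\in\cG_r$, identify the range of $P$ isometrically with $\RR^r$ and set
\begin{equation}\label{Dn}
D_n(P)=\frac1{n(n-1)}\sum_{i\ne j}(Y_i-Y_j)K_h\big(P(X_i-X_j)\big)\zeta(X_i)\zeta(X_j)\{\Phi(X_i)-\Phi(X_j)\}.
\end{equation}
This is a pairwise difference statistic in the spirit of \cite{ap}. As in \cite{robins08}, its bias is a product of two approximation errors. The usefulness of unusually close pairs under a random design is also known from variance estimation \cite{shen}.

\begin{algorithm}
\caption{Partial transport directions}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} the sample and a smoothness level $\alpha\ge0$.
\State Let $\widehat r$ be the smallest $q\in\{1,\dots,p-1\}$ with $\max_{\cG_q}\Gamma_n>n^{-4/(2q+1)}$, or $p$ if there is none.
\State Let $\widetilde P$ maximize $\Gamma_n$ over $\cG_{\widehat r}$.
\State If $\alpha=0$ or $\widehat r=1$, put $\widehat P=\widetilde P$. Otherwise put $h=n^{-2/\min\{\widehat r+1+2\alpha,\,2\widehat r\}}$, and let $\widehat P$ minimize $\|D_n(P)\|$ over $P\in\cG_{\widehat r}$ with $\|P-\widetilde P\|_F\le h$.
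\Statex \textbf{Output:} $\widehat r$ and $\widehat P$.
\end{algorithmic}
\end{algorithm}

\textbf{Computational cost.}
Once the data are projected, one evaluation of $\Gamma_n$ or $\|D_n\|$ takes $O(n^2p)$ operations. The optimization over $P$ is not convex. Our results concern measurably chosen global optimizers, with $p$ fixed.

\textbf{Estimation of structure dimension.}
With $q<r$ directions the projected classes overlap, and the margin is at most about $n^{-2/q}$. With $q=r$ it is of order $n^{-2/(q+1)}$. The threshold in Step~1 lies between these two scales.

\section{Theoretical results}
We begin with identification. Let $R=\Pr(Y\ne Y^*)$ and $\bar m=\min_y\Pr(Y=y)$. All proofs are in the Supplementary material.

\begin{theorem}\label{t1}
Suppose that $X$ has a Lebesgue density, that $\Pr\{\eta(X)=1/2\}=0$, and that $\cS_{Y^*|X}$ exists and has dimension $r\ge1$. Then $R<\bar m$, and for every orthogonal projection $P$,
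\[
T_m(P)>0\ \text{ for all }m\in(R,\bar m)\quad\Longleftrightarrow\quad\cS_{Y^*|X}\subseteq\mathrm{range}(P).
\]
If $P_m\in\cG_r$ and $T_m(P_m)>0$, in particular if $P_m$ maximizes $T_m$ over $\cG_r$, then $P_m\to P_0$ as $m\downarrow R$.
\end{theorem}

If the classes are defined by $Y^*$, as in \cite{meng}, then $R=0$ and the condition on $\eta$ holds automatically.

For rates, fix $1\le r<p$, $\alpha\ge0$ and $L\ge1$. Let $\cM=\cM(p,r,\alpha,L)$ be the set of laws of $(X,Y)$ that satisfy the following conditions.
\begin{description}
\item[(C.1)] $Y=g(B^TX)$, where $B\in\RR^{p\times r}$, $B^TB=I_r$ and $g:\RR^r\to\{0,1\}$. The distributional gradient $Dg$ is a measure on $\BB_2^r$ with $|Dg|(\BB_2^r)\le L$.
\item[(C.2)] On $\BB_2$, $X$ has a density $f$ with $1/L\le f\le L$. If $\alpha>0$, then also $\|f\|_{C^\alpha(\BB_2)}\le L$.
\item[(C.3)] For every unit vector $e\in\RR^r$,
\[
N_g(e):=\int_{-2}^2\int\one\{u,\,u+te\in\BB_1^r\}\,|g(u+te)-g(u)|\,du\,dt\ \ge\ 1/L .
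\]
\end{description}
The $C^\alpha$ norm controls the derivatives up to order $l=\lceil\alpha\rceil-1$ and the $(\alpha-l)$-H\"older constants of those of order $l$.

Condition (C.1) bounds the perimeter of the class boundary. It allows corners, holes and many components. Condition (C.2) allows dependent coordinates and assumes nothing outside $\BB_2$. Condition (C.3) takes the place of the eigengap. Since $N_g$ is continuous, it holds for some $L$ exactly when none of the $r$ directions is redundant in the unit ball. By Lemma~\ref{geom}(b) below, the conditions imply that $\cS_{Y|X}=\cS_{Y^*|X}$ exists and that $P_0=BB^T$.

These conditions are not implied by those of \cite{meng}, but they cover much richer boundaries. Condition (H.3) of that paper gives each class of $Y^*$ a positive density on a convex support. The two supports then have disjoint interiors and are separated by a hyperplane, so the rate theorem there applies only to $r=1$.

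Define
\[
\beta=\min\Big\{\alpha,\frac{r-1}2\Big\},\qquad
\rho_n=n^{-\frac{2+2\beta}{r+1+2\beta}}=n^{-\min\left\{\frac{2+2\alpha}{r+1+2\alpha},\,\frac{r+1}{2r}\right\}} .
\]

\begin{theorem}\label{t2}
The output of Algorithm~\ref{alg} satisfies
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\cM}\ \Pr\{\widehat r\ne r\ \text{ or }\ d(\widehat P)>M\rho_n\}=0 .
\]
\end{theorem}

\begin{theorem}\label{t3}
There are $L_0,c>0$, depending only on $p,r,\alpha$, such that for $L\ge L_0$,
\[
\liminf_{n\to\infty}\ \inf_{\check P}\ \sup_{\cM}\ \Pr\{d(\check P)\ge c\rho_n\}\ge1/3 ,
\]
where the infimum is over all estimators with values in $\cG_r$. If $\alpha\ge(r-1)/2$, this holds even when $X$ is known to be uniform on $[-2,2]^p$.
\end{theorem}

Thus $\rho_n$ is the minimax rate, and $\rho_n\le n^{-2/(r+1)}\le n^{-2/p}$. For $r=1$ it is $1/n$. As the density becomes smoother, it improves from $n^{-2/3}$ to $n^{-3/4}$ for $r=2$, and from $n^{-1/2}$ to $n^{-2/3}$ for $r=3$. The known-design rate $n^{-(r+1)/(2r)}$ is attainable under an unknown design exactly when $\alpha\ge(r-1)/2$.

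\section*{Broader Impact}
This work is theoretical. It shows that directions of full optimal transport can be misleading when predictors are dependent, and it determines how accurately error-free labels reveal the central subspace. Our rates do not cover noisy labels, for which we prove identification only; one wrong label can sharply reduce the margin. Other open questions are adaptation to unknown $\alpha$, the gain from smoother boundaries, and efficient computation for large $p$.

\appendix
\section*{Supplementary material}
Constants $c,C>0$ may change from line to line. They depend only on $p,r,\alpha,L$ and the fixed auxiliary functions. Those in Lemma~\ref{cell} and Section~D do not depend on $L$.

\section{Proof of Theorem 1}
Let $R(P)$ be the total mass of $P_\#\mu_0\wedge P_\#\mu_1$. This is the smallest error probability of a classifier based on $PX$, and the minimum is attained. We claim that
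\begin{equation}\label{zero}
T_m(P)=0\quad\Longleftrightarrow\quad m\le R(P).
\end{equation}
If $m\le R(P)$, take a measure $\sigma\le P_\#\mu_0\wedge P_\#\mu_1$ of mass $m$. Integrate against $\sigma(du)$ the product of the conditional laws of the two classes given $PX=u$. This gives a partial coupling of zero cost. Conversely, suppose $T_m(P)=0$. The projections of a minimizing sequence of couplings are tight, because their marginals are dominated. A weak limit has mass $m$ and zero cost, so it lives on the diagonal. Its marginal is dominated by both $P_\#\mu_0$ and $P_\#\mu_1$. This proves \eqref{zero}.

Every classifier $\psi$ satisfies
\[
\Pr\{\psi(X)\ne Y\}-R=\EE\big[|2\eta(X)-1|\one\{\psi(X)\ne Y^*\}\big].
\]
Hence $R(P)\ge R$, with equality exactly when $Y^*$ is almost surely a function of $PX$. Since $Y^*$ is a function of $X$, this is equivalent to $Y^*\indep X\mid PX$, that is, to $\cS_{Y^*|X}\subseteq\mathrm{range}(P)$. Taking $P=0$ gives $\bar m>R$, and \eqref{zero} gives the stated equivalence.

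Let $\Delta$ be the density of $\mu_1-\mu_0$. We have $2R(P)=1-|P_\#(\mu_1-\mu_0)|(\RR^p)$. For an orthogonal matrix $O$, therefore,
\[
2|R(OPO^T)-R(P)|\le\|\Delta\circ O-\Delta\|_{L^1}\to0\qquad\text{as }O\to I .
\]
So $R(\cdot)$ is continuous on the compact set $\cG_r$, and $P_0$ is its only minimizer. If $T_m(P_m)>0$, then $R(P_m)<m$. Hence $P_m\to P_0$ as $m\downarrow R$. \qed

\section{Technical Lemmas}
Lemmas~\ref{geom}--\ref{noise} assume (C.1)--(C.3), with $P_0=BB^T$. We use three standard facts about functions of bounded variation \cite[Chapter 3]{afp}. First,
\begin{equation}\label{bv1}
\int\one\{u,u+t\in\BB_2^r\}\,|g(u+t)-g(u)|\,du\le L|t| .
\end{equation}
Second, if $\psi$ is continuous and vanishes outside $\BB_1^r$, and $|t|<1$, then
\begin{equation}\label{bv2}
\int\{g(u+t)-g(u)\}\psi(u)\,du=\int_0^1\!\!\int\psi(u-st)\ t\cdot Dg(du)\,ds .
\end{equation}
Third, any sequence of functions $g$ satisfying (C.1) has a subsequence that converges in $L^1(\BB_2^r)$ to another such function, with weak-$*$ convergence of the gradients.

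\begin{lemma}\label{geom}
(a) If $(X',Y')$ is an independent copy of $(X,Y)$, then for all $\delta>0$,
\[
\Pr\{X,X'\in\BB_2,\ Y\ne Y',\ |P_0(X-X')|\le\delta\}\le C\delta^{r+1}.
\]
(b) For every orthogonal projection $P$ and every measurable $\psi$,
\[
\int_{\BB_{3/2}}|g(B^Tx)-\psi(Px)|\,dx\ge c\,d(P).
\]
\end{lemma}
\begin{proof}
On $\{X\in\BB_2\}$ the vector $B^TX$ has a bounded density. Integrating \eqref{bv1} over $|t|\le\delta$ gives (a).

For (b), assume $d(P)>0$. There is a unit vector $w\in\ker P$ with $\sigma:=|B^Tw|\ge d(P)/\sqrt r$. Put $e=B^Tw/\sigma$. For some $|t|<2$, the inner integral in (C.3) is at least $1/(4L)$. Divide the step $te$ into $k=\lceil10/\sigma\rceil$ equal steps. The triangle inequality and the convexity of the ball give
\[
\int_{\BB_1^r}|g(u+te/k)-g(u)|\,du\ge\frac1{4Lk}\ge c\sigma .
\]
Let $s=t/(k\sigma)$, so $|s|\le1/5$, and let $A=\{x:|P_0x|<1,\ |(I-P_0)x|<1/5\}$. Then
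\[
\int_A|g(B^T(x+sw))-g(B^Tx)|\,dx\ge c\sigma .
\]
Both $A$ and $A+sw$ lie in $\BB_{3/2}$, and $\psi(P(x+sw))=\psi(Px)$. So the last integral is at most twice the integral in (b).
\end{proof}

\begin{lemma}\label{collide}
Let $n\ge2$, $1\le q\le r$, $P\in\cG_q$, $0<\delta\le1/4$ and $n\delta^q\le1$. Then
\[
\Pr\{\Gamma_n(P)>\delta\}\le\exp\{-cn^2\delta^qd(P)\}.
\]
\end{lemma}
\begin{proof}
Partition the range of $P$ into cubes of diameter $\delta$, and keep those that meet $P\BB_{3/2}$. For such a cube $Q$, let $p_{Qy}=\Pr(X\in\BB_2,\,PX\in Q,\,Y=y)$. All points of $Q$ have norm at most $7/4$, so (C.2) gives $c\delta^q\le p_{Q0}+p_{Q1}\le C\delta^q$. Lemma~\ref{geom}(b), applied to the majority label in each cube, gives $\sum_Q\min(p_{Q0},p_{Q1})\ge c\,d(P)$. Consequently
\[
\sum_Qp_{Q0}p_{Q1}\ge c\delta^qd(P).
\]
Let $E_Q$ be the event that both labels occur among the observations in $\BB_2$ that project into $Q$. Look for label $0$ in one half of the sample and label $1$ in the other. Since $np_{Qy}\le C$, this shows $\Pr(E_Q)\ge cn^2p_{Q0}p_{Q1}$.

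Multinomial counts are negatively associated \cite{jdp}. Thus the probability of an intersection of decreasing events that depend on disjoint sets of counts is at most the product of their probabilities. It follows that
\[
\Pr\{\Gamma_n(P)>\delta\}\le\Pr\Big(\bigcap_QE_Q^c\Big)\le\exp\Big\{-\sum_Q\Pr(E_Q)\Big\}.\qedhere
\]
\end{proof}

For the next two lemmas, rotate the coordinates so that $x=(u,z)\in\RR^r\times\RR^{p-r}$ with $u=B^Tx$. The criterion $\|D_n\|$ is equivariant under rotations. Each $P\in\cG_r$ near $P_0$ has null space $\{(\Theta z,z)\}$ for a unique $\Theta\in\RR^{r\times(p-r)}$, and we write $P=P_\Theta$. Then
\[
|P_\Theta(u,z)|=|S_\Theta(u-\Theta z)|,\qquad S_\Theta=(I+\Theta\Theta^T)^{-1/2}.
\]
The singular values of $\Theta$ are tangents of principal angles, so $d(P_\Theta)\le\|\Theta\|_F\le2d(P_\Theta)$ near $P_0$.

\begin{lemma}\label{mean}
Suppose $\beta>0$. For $h\le c$ and $\|\Theta\|_F\le3h$,
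\[
\|\EE D_n(P_0)\|\le Ch^{1+\beta},\qquad\|\EE D_n(P_\Theta)\|\ge c\|\Theta\|_F-Ch^{1+\beta}.
\]
\end{lemma}
\begin{proof}
\emph{Expansion.} Put $\varphi=\zeta f$ and $\Psi(x,x')=\varphi(x)\varphi(x')\{\Phi(x)-\Phi(x')\}$. The Hilbert-valued function $\Psi$ has $C^\beta$ norm at most $C$ and vanishes outside $\BB_1\times\BB_1$. By \eqref{Dn},
\[
\EE D_n(P_\Theta)=\iiint A(t;z,z')\,K_h\big(S_\Theta\{t-\Theta(z'-z)\}\big)\,dt\,dz\,dz',
\]
where $A(t;z,z')=\int\{g(u)-g(u+t)\}\Psi((u,z),(u+t,z'))\,du$. Only $|z|,|z'|\le1$ and $|t|\le Ch$ contribute. By \eqref{bv2},
\[
A(t;z,z')=-\int_0^1\!\!\int\Psi\big((u-st,z),(u+(1-s)t,z')\big)\ t\cdot Dg(du)\,ds .
\]
Taylor expansion of $\Psi$ gives $A(t;z,z')=\Pi(t;z,z')+O(|t|^{1+\beta})$. Here $\Pi$ is a polynomial in $t$ of degree at most $\lceil\beta\rceil\le r$ with bounded coefficients. It has no constant term, and its linear term is $-\int\Psi((u,z),(u,z'))\,t\cdot Dg(du)$.

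By the moment conditions on $K$, the integral of $\Pi$ in $t$ against the kernel equals $\Pi(\Theta(z'-z);z,z')/\det S_\Theta$. Therefore
\begin{equation}\label{expand}
\EE D_n(P_\Theta)=\Lambda\Theta+O(\|\Theta\|_F^2+h^{1+\beta}),
\end{equation}
where
\[
\Lambda\Theta=\iiint\Psi((u,z),(u,z'))\,\{\Theta(z-z')\}\cdot Dg(du)\,dz\,dz' .
\]

\emph{Injectivity of $\Lambda$.} Write $Dg=\nu|Dg|$. For $|u|<1$, put $\bar\varphi(u)=\int\varphi(u,z)\,dz>0$ and $\bar z(u)=\int z\varphi(u,z)\,dz/\bar\varphi(u)$. Exchanging $z$ and $z'$ in the second term of $\Psi$ shows that $\Lambda\Theta$ is the Fourier transform of the finite signed measure
\[
2\varphi(u,z)\bar\varphi(u)\ \nu(u)^T\Theta\{z-\bar z(u)\}\ |Dg|(du)\,dz .
\]
If $\Lambda\Theta=0$, this measure vanishes. For $|u|<1$, the function $\varphi(u,\cdot)$ is positive on a ball. Hence $\Theta^T\nu(u)=0$ for $|Dg|$-almost every $u\in\BB_1^r$. If $\Theta\ne0$, a unit vector $e$ in its range then has $e\cdot Dg=0$ on $\BB_1^r$. This gives $N_g(e)=0$, contradicting (C.3).

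\emph{Uniformity.} Suppose that $\|\Lambda_k\Theta_k\|\to0$ along a sequence of laws in $\cM$, with $\|\Theta_k\|_F=1$. Pass to a subsequence along which $\Theta_k\to\Theta$, $g_k\to g$ in $L^1(\BB_2^r)$, $Dg_k\to Dg$ weak-$*$, and $\varphi_k\to\varphi$ uniformly. The last is possible by the Arzel\`a--Ascoli theorem, since $\beta>0$. The limits satisfy (C.3) and $\varphi\ge\zeta/L$, so the limiting map $\Lambda$ is injective. But $\Lambda_k\Theta_k\to\Lambda\Theta$ at every frequency, and Fatou's lemma gives $\Lambda\Theta=0$. This is a contradiction.

Thus $\|\Lambda\Theta\|\ge c\|\Theta\|_F$ uniformly over $\cM$. Both claims now follow from \eqref{expand}.
\end{proof}

\begin{lemma}\label{noise}
Let $Z_n=\sup_{\|\Theta\|_F\le3h}\|D_n(P_\Theta)-\EE D_n(P_\Theta)\|$. For $h\le c$,
\[
\EE Z_n^2\le C\big(h/n+h^{1-r}/n^2\big).
\]
\end{lemma}
\begin{proof}
Write $\Theta=h\xi$ with $\|\xi\|_F\le3$. The kernel factor in \eqref{Dn} becomes
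\[
h^{-r}K\big(S_{h\xi}\{(u-u')/h-\xi(z-z')\}\big).
\]
So the summand in \eqref{Dn}, and each of its $\xi$-derivatives of order at most $p^2$, has norm at most
\[
W=Ch^{-r}\one\{X,X'\in\BB_1,\ Y\ne Y',\ |P_0(X-X')|\le Ch\}.
\]
Lemma~\ref{geom}(a) gives $\EE W\le Ch$ and $\EE W^2\le Ch^{1-r}$. Also $\EE(W\mid X)\le C$ by (C.2), so $\EE\{\EE(W\mid X)^2\}\le Ch$. By the variance formula for a U-statistic of order two, each such derivative of $D_n-\EE D_n$ has mean squared norm at most $C(h/n+h^{1-r}/n^2)$.

The Sobolev inequality on the fixed ball $\|\xi\|_F<3$, applied to each coordinate in an orthonormal basis, bounds $Z_n^2$ by $C$ times the sum of the squared $L^2(d\xi)$ norms of these derivatives. Taking expectations finishes the proof.
\end{proof}

The last lemma is the building block of the lower bound. As in \cite{robins09}, we correlate a perturbation of the design with a perturbation of the regression function. Here the design perturbation is the Jacobian of a change of variables in the prior. It hides a tilt of the boundary exactly, unless two observations fall close together.

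Let $r\ge2$, $V=(-1/2,3/2)^{r-1}$ and $\Omega=[-\tau,\tau]\times V\times[-1,1]$, with $\tau>0$. Write points of $\Omega$ as $x=(t,v,z)$, and let $w$ denote the first coordinate of $v$. Let $a$ have the logistic density $\pi(a)=e^a/(1+e^a)^2$, and let $b$ be independent and uniform on $[0,1]$. The \emph{$s$-rule} gives a point with $v\in[0,1)^{r-1}$ the label
\[
\one\{t+sz>a+bw\},
\]
and leaves the other points unlabelled.

Fix a smooth $\chi$, compactly supported in $V$ and equal to $1$ on $[0,1]^{r-1}$. Fix a smooth $\kappa$, supported in $[-1,1]$, with $\kappa(0)=1$. For small $\epsilon>0$, define
\[
M_{x,b}(a)=a+\epsilon z\chi(v)\kappa(a+bw-t),\qquad
F(x;a,b)=\frac{\pi(M_{x,b}(a))\,M_{x,b}'(a)}{\pi(a)} .
\]
The map $M_{x,b}$ is an increasing diffeomorphism of $\RR$. For $|a-t|\ge5/2$ it is the identity, and $F=1$ there. All derivatives of $\log\pi$ of positive order are bounded. Hence $F-1$ and its $x$-derivatives of any fixed order are $O(\epsilon)$, uniformly in $x,a,b$.

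Let $Q_s$ be the law of a Poisson process on $\Omega$ of constant intensity $\lambda$, labelled by the $s$-rule. Let $\widetilde Q$ be the law of a Poisson process of intensity $\lambda F(\cdot\,;a,b)$, labelled by the $0$-rule. Both laws are averaged over $(a,b)$. Let $H$ denote the Hellinger distance, that is, the $L^2$ distance between square roots of densities.

\begin{lemma}\label{cell}
For $\lambda,\epsilon\le c$, uniformly in $\tau$,
\[
H^2(Q_0,Q_\epsilon)\le C\lambda\epsilon^2,\qquad H^2(\widetilde Q,Q_\epsilon)\le C\lambda^2\epsilon^2 .
\]
\end{lemma}
\begin{proof}
As reference measure, take the unlabelled Poisson law of intensity $\lambda$ times counting measure on the labels. Given points $x_i$ and labels $y_i$, let $I_s(a,b)$ indicate that the labels agree with the $s$-rule. The densities of $Q_s$ and $\widetilde Q$ are
\[
\int_0^1\!\!\int I_s\,\pi(a)\,da\,db,\qquad
\int_0^1\!\!\int e^{-\lambda\int_\Omega(F-1)}\prod_iF(x_i;a,b)\,I_0\,\pi(a)\,da\,db .
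\]
The exponential factor is $1+O(\lambda\epsilon)$ uniformly. Deleting it changes the square root of the density by $O(\lambda\epsilon)$ in $L^2$, so we delete it.

\emph{Step 1: splitting the prior.} Fix the points. Split each integral in $a$ over the connected components $J$ of $\bigcup_i(t_i-4,t_i+4)$ and the complement of this union. Since
\[
\Big(\sqrt{\textstyle\sum_l A_l}-\sqrt{\textstyle\sum_l A'_l}\Big)^2\le\sum_l\Big(\sqrt{A_l}-\sqrt{A'_l}\Big)^2
\]
for nonnegative numbers, we may compare the pieces separately. On the complement, all factors $F$ equal $1$ and $I_0=I_\epsilon$, so those pieces agree.

Consider a component $J$ that contains $k$ of the $t_i$. For $a\in J$, every other point has $F=1$, and the label it receives does not depend on $a$, $b$ or $s\in[0,\epsilon]$. So at most $2^k$ labelings contribute to this piece.

If $k=1$, the pieces of $\widetilde Q$ and $Q_\epsilon$ are equal. To see this, substitute $a'=M_{x,b}(a)$, where $x$ is the single point. This maps $J$ onto itself and turns $F\pi(a)\,da$ into $\pi(a')\,da'$. If $x$ is labelled, it also turns the condition $a<t-bw$ into $a'<t-bw+\epsilon z$.

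\emph{Step 2: a general component.} Fix a contributing labeling, and put $\ell(s)=\int_0^1\int_JI_s\pi\,da\,db$ and $\pi(J)=\int_J\pi$. The function $\ell$ is Lipschitz. With indices running over the points of $J$, define
\[
\delta_{ij}(s)=|t_i-t_j+s(z_i-z_j)|+|w_i-w_j|,\qquad U_J(s)=1+\sum_{i\ne j}\delta_{ij}(s)^{-1}.
\]
We claim that for almost every $s\in[0,\epsilon]$,
\begin{equation}\label{fisher}
\ell'(s)^2\le C^k\pi(J)\,U_J(s)\,\ell(s).
\end{equation}
We have $8\le|J|\le8k$ and $|(\log\pi)'|\le1$. So on $J$ the density $\pi$ lies between $C^{-k}\pi(J)$ and $C^k\pi(J)$. The threshold $t_i+sz_i-bw_i$ of each labelled point lies in $J$, at distance at least $2$ from its ends. If at most one label value occurs in $J$, it follows that $\ell\ge C^{-k}\pi(J)$ and $|\ell'|\le C^k\pi(J)$. This gives \eqref{fisher}.

Otherwise, the admissible values of $a$ form the interval between
\[
a_-(b)=\max_{y_j=0}(t_j+sz_j-bw_j)\qquad\text{and}\qquad a_+(b)=\min_{y_i=1}(t_i+sz_i-bw_i).
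\]
Let $E=\{b\in[0,1]:a_+(b)>a_-(b)\}$. Differentiating under the integral gives $|\ell'(s)|\le C^k\pi(J)|E|$ for almost every $s$. Partition $E$ into sets $E_{ij}$ according to the pair that attains the minimum and the maximum. For any measurable $E'\subseteq[0,1]$ and real numbers $t,w$,
\[
\int_{E'}|t-bw|\,db\ge|E'|^2(|t|+|w|)/12 .
\]
Indeed, the integral is always at least $|w||E'|^2/4$, and it is at least $|t||E'|/2$ when $|t|\ge2|w|$. Hence
\[
\ell(s)\ge C^{-k}\pi(J)\int_E(a_+-a_-)\,db\ge C^{-k}\pi(J)\sum_{i,j}|E_{ij}|^2\delta_{ij}(s)\ge C^{-k}\pi(J)\frac{|E|^2}{U_J(s)},
\]
where the last step is the Cauchy--Schwarz inequality. This proves \eqref{fisher}.

Integrate the derivative of $\sqrt{\ell+\sigma}$ using \eqref{fisher}, and let $\sigma\downarrow0$. We obtain
\begin{equation}\label{piece}
\Big(\sqrt{\ell(\epsilon)}-\sqrt{\ell(0)}\Big)^2\le C^k\pi(J)\,\epsilon\int_0^\epsilon U_J(s)\,ds .
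\end{equation}
The corresponding piece of $\widetilde Q$ is $\ell(0)\{1+O(C^k\epsilon)\}$, and $\ell(0)\le\pi(J)$. So \eqref{piece} also holds with that piece in place of $\ell(0)$. Summing over the labelings only changes $C$.

\emph{Step 3: averaging over the points.} Write $\pi(J)=\int\one\{a\in J\}\pi(a)\,da$. If $a$ belongs to a component with $k$ points, these points lie in the slab $\{|t-a|\le8k\}\cap\Omega$, whose volume is at most $Ck$. We bound the sum over components by the sum over all $k$-point subsets of the process in this slab. The function $1/(|t|+|w|)$ is locally integrable on $\RR^2$. The formula for Poisson factorial moments therefore gives, uniformly in $s$,
\[
\EE\sum_{J\text{ with }k\text{ points}}\pi(J)U_J(s)\le\frac{\lambda^k}{k!}\,k^2(Ck)^k\le(C'\lambda)^k .
\]
By \eqref{piece}, $H^2(Q_0,Q_\epsilon)\le\epsilon^2\sum_{k\ge1}(C\lambda)^k$. For $\widetilde Q$, Step~1 removes the term $k=1$. Both bounds follow when $\lambda$ is small.
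\end{proof}

\section{Proof of Theorem 2}
All bounds below are uniform over $\cM$. We use the inequality $\Gamma_n(P)\le\Gamma_n(P')+4\|P-P'\|_F$. We also use the following consequence of Lemma~\ref{geom}(a):
\begin{equation}\label{true}
\Pr\{\Gamma_n(P_0)\le\delta\}\le Cn^2\delta^{r+1}.
\end{equation}

\emph{The dimension.} For $1\le q<r$, let $\delta=n^{-4/(2q+1)}/2$, so that $n\delta^q\le1$. Apply Lemma~\ref{collide} on a $(\delta/4)$-net of $\cG_q$. Since $d\ge1$ on $\cG_q$,
\[
\Pr\Big\{\max_{\cG_q}\Gamma_n>2\delta\Big\}\le(C/\delta)^{p^2}\exp\{-cn^{2/(2q+1)}\}\to0 .
\]
By \eqref{true}, $\Pr\{\Gamma_n(P_0)\le n^{-4/(2r+1)}\}\le Cn^{-2/(2r+1)}\to0$. Hence $\Pr(\widehat r\ne r)\to0$, and it suffices to study Steps 2 and 3 run with the true $r$.

\emph{The margin estimator.} Fix $0<\epsilon\le1/4$ and let $\delta=\epsilon n^{-2/(r+1)}$, so that $n\delta^r\le1$. For $j\ge0$, the shell
\[
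\{P\in\cG_r:\ 2^j\delta\le d(P)<2^{j+1}\delta\}
\]
contains a $(\delta/4)$-net of itself with at most $(C2^j)^{p^2}$ points. If $\Gamma_n(P_0)>2\delta$ and $\widetilde P$ lies in this shell, then $\Gamma_n>\delta$ at some point of the net. By \eqref{true} and Lemma~\ref{collide},
\[
\Pr\{d(\widetilde P)\ge2^{j_0}\delta\}\le C\epsilon^{r+1}+\sum_{j\ge j_0}(C2^j)^{p^2}\exp\{-c\epsilon^{r+1}2^j\}.
\]
The right side does not depend on $n$. It is arbitrarily small if we first take $\epsilon$ small and then $j_0$ large. Thus $d(\widetilde P)=O_p(n^{-2/(r+1)})$, which proves the theorem when $\beta=0$.

\emph{The refinement.} Let $\beta>0$. The bandwidth is $h=n^{-2/(r+1+2\beta)}$, so $hn^{2/(r+1)}\to\infty$. With probability tending to one, therefore, $\|\widetilde P-P_0\|_F\le h$. On this event $P_0$ is feasible in Step~3, and $\widehat P=P_{\widehat\Theta}$ with $\|\widehat\Theta\|_F\le3h$. By Lemma~\ref{mean} and the definition of $\widehat P$,
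\[
c\,d(\widehat P)\le\|D_n(\widehat P)\|+Z_n+Ch^{1+\beta}\le\|D_n(P_0)\|+Z_n+Ch^{1+\beta}\le2Z_n+C'h^{1+\beta}.
\]
Since $\beta\le(r-1)/2$, we have $nh^r\le1$. Hence $h/n\le h^{1-r}/n^2=h^{2+2\beta}$. Lemma~\ref{noise} now gives $\EE Z_n^2\le Ch^{2+2\beta}=C\rho_n^2$, and Markov's inequality completes the proof. \qed

\section{Proof of Theorem 3}
Let $S^{(\theta)}=\mathrm{span}(e_1+\theta e_p,e_2,\dots,e_r)$. We construct two priors, with central subspaces $S^{(0)}$ and $S^{(\theta)}$, where $\theta\asymp\rho_n$. Each prior will give $\cM$ probability $1-o(1)$, and the two mixture laws of the sample will be within total variation distance $1/4+o(1)$.

This suffices. The two subspaces are at distance $\theta/\sqrt{1+\theta^2}$ in the metric $\|P-P'\|_F/\sqrt2$. Given an estimator, consider the test that picks the nearer subspace. Under one of the priors, it errs with probability at least $3/8-o(1)$. Whenever it errs, the loss is at least half that distance.

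For $r=1$, take $X$ uniform on $[-2,2]^p$, with labels $\one\{x_1>0\}$ or $\one\{x_1+\theta x_p>0\}$. Both laws are in $\cM$ for large $L$. The two samples differ with probability at most $Cn\theta$, so $\theta=c/n$ works. From now on, let $r\ge2$.

\emph{The priors.} There are two cases. With $c_0$ small and $C_1$ large, put
\[
\begin{array}{lll}
\text{Case A, }\alpha<(r-1)/2:&1/h=\lceil n^{2/(r+1+2\alpha)}\rceil,&\epsilon=c_0h^{\alpha};\\[2pt]
\text{Case B, }\alpha\ge(r-1)/2:&1/h=\lceil C_1n^{1/r}\rceil,&\epsilon=c_0h^{(r-1)/2}.
\end{array}
\]
Let $\theta=\epsilon h/2$. In both cases $\theta\asymp\rho_n$.

For each $j\in\{0,\dots,1/h-1\}^{r-1}$, draw an independent copy $(a_j,b_j)$ of $(a,b)$. Use the local coordinates
\[
t=x_1/h,\qquad v=(x_2,\dots,x_r)/h-j,\qquad z=x_p/2
\]
on $[-2,2]^p$. Column $j$ is the set where $v\in[0,1)^{r-1}$, and its enlargement is the set where $v\in V$. Points outside all columns get label $0$. In Case A, let $F_j=F(\cdot\,;a_j,b_j)$ on the enlarged column and $F_j=1$ elsewhere. In Case B, let $F_j\equiv1$.
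\begin{itemize}
\item Under the first prior, $X$ has density proportional to $\prod_jF_j$ on $[-2,2]^p$. Column $j$ is labelled by the $0$-rule with parameters $(a_j,b_j)$.
\item Under the second prior, $X$ is uniform on $[-2,2]^p$. Column $j$ is labelled by the $\epsilon$-rule, that is, by $\one\{x_1+\theta x_p>h(a_j+b_jw)\}$.
\end{itemize}
The labels are functions of the projections onto $S^{(0)}$ and $S^{(\theta)}$, respectively.

\emph{Membership in $\cM$.} Each point lies in at most $2^{r-1}$ enlarged columns. So in Case A the derivatives of order $l\ge0$ of $\prod_jF_j-1$ are $O(\epsilon h^{-l})$. By interpolation, its $C^\alpha$ norm is $O(\epsilon h^{-\alpha})=O(c_0)$. Thus (C.2) holds in both cases.

Under either prior, compare the link $g$ with the indicator $g_*$ of $(0,\infty)\times[0,1)^{r-1}$. Within column $j$ they differ on at most two convex sets. Each has perimeter at most $Ch^{r-1}(1+|a_j|)$ and volume at most $Ch^r(1+|a_j|)$. By the law of large numbers, $h^{r-1}\sum_j(1+|a_j|)\le C$ with probability tending to one. On this event (C.1) holds for large $L$, and $\|g-g_*\|_{L^1}\le Ch$.

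On $\BB_1^r$, the function $g_*$ is the indicator of the positive orthant, which is invariant in no direction. Hence $\min_eN_{g_*}(e)>0$. Since $|N_g(e)-N_{g_*}(e)|\le8\|g-g_*\|_{L^1}$, condition (C.3) also holds for large $L$ and $n$.

\emph{Distance between the mixtures.} We first compare Poisson samples. Divide the indices $j$ into $2^{r-1}$ classes according to the parities of their coordinates. Within one class, the enlarged columns are disjoint.

For a union $\mathcal K$ of classes, consider the Poisson process on $[-2,2]^p$ of intensity $2n4^{-p}\prod_{j\in\mathcal K}F_j$. Label it by the $0$-rule in the columns of $\mathcal K$ and by the $\epsilon$-rule in the other columns. Let $\mathcal E_{\mathcal K}$ be its law, averaged over all $(a_j,b_j)$. The full union corresponds to the first prior, and the empty union to the second.

Let $\mathcal K'$ be obtained by adding one class to $\mathcal K$. Condition on the parameters $(a_j,b_j)$ of all other classes. The restrictions of the process to the enlarged columns of the added class, and to the rest of the cube, are then independent. The last restriction has the same law under $\mathcal E_{\mathcal K}$ and $\mathcal E_{\mathcal K'}$.

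In each of these enlarged columns, use Lemma~\ref{cell} with $\tau=2/h$ and $\lambda=2\cdot4^{-r}nh^r$. This value of $\lambda$ corresponds to intensity $4n4^{-p}$ in the original coordinates. The two restrictions arise from $Q_\epsilon$ and $\widetilde Q$ in Case A, and from $Q_\epsilon$ and $Q_0$ in Case B, by one and the same randomization:
\begin{enumerate}
\item attach independent uniform coordinates $x_{r+1},\dots,x_{p-1}$;
\item keep each point $x$ with probability $\frac12\prod_{j\in\mathcal K}F_j(x)$, which is at most $1$ for small $c_0$;
\item label the unlabelled points using the parameters on which we have conditioned.
\end{enumerate}
The third step is possible because those points lie in columns of other classes or outside all columns. The lemma applies because $\lambda\to0$ in Case A, and $\lambda$ is small in Case B when $C_1$ is large.

The squared Hellinger distance does not increase under randomization, is subadditive over products, and is jointly convex. There are at most $h^{1-r}$ columns in a class, so
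\[
H^2(\mathcal E_{\mathcal K},\mathcal E_{\mathcal K'})\le
\begin{cases}
Ch^{1-r}\lambda^2\epsilon^2\le Cc_0^2\,n^2h^{r+1+2\alpha}\le Cc_0^2&\text{in Case A},\\
Ch^{1-r}\lambda\epsilon^2\le Cc_0^2&\text{in Case B}.
\end{cases}
\]
Add the classes one at a time and use the triangle inequality. For small $c_0$, the two Poisson mixtures are within Hellinger distance $1/4$, and hence within total variation distance $1/4$.

Finally, for every value of the parameters the total intensity is at least $3n/2$. So there are at least $n$ points with probability $1-o(1)$, uniformly in the parameters. Selecting $n$ of them at random gives an i.i.d.\ sample from the corresponding law. The two mixture laws of the $n$-sample are therefore within total variation distance $1/4+o(1)$, as required. In Case B and for $r=1$ the design is uniform under both priors, which proves the last assertion of the theorem. \qed

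\end{document}
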